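\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\Pall}{\mathcal{P}_{\mathrm{all}}}
\newcommand{\Pmar}{\mathcal{P}_{\mathrm{mar}}}
\newcommand{\Plin}{\mathcal{P}_{\mathrm{lin}}}
\newcommand{\Piid}{\mathcal{P}_{\mathrm{iid}}}
\newcommand{\Gh}{\widehat{\Gamma}}
\newcommand{\Sh}{\widehat{\Sigma}}
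\newcommand{\bS}{\mathbf{S}}
\newcommand{\Pbar}{\overline{P}}

\begin{document}

\begin{center}
{\bf\LARGE Instrumental variables under Gaussian noise:\\[4pt]
The price of an unrestricted first stage}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How short can an instrumental variable confidence interval be if the
dependence between the covariates and the noise is not modeled? We
study one coefficient in a linear model with $d$ endogenous covariates,
$k\ge d$ fixed instruments, exogenous covariates, and homoskedastic
Gaussian noise. If the first stage is unrestricted, then for fixed
$(k,d)$ and strong instruments the best critical value is the Scheff\'e
constant in dimension $k$, and not the normal quantile. If the first
stage is a Gaussian regression and only its coupling with the noise is
left open, the best critical value is the normal quantile plus an
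explicit number $B$, equal to $k/\mu$ when the concentration matrix is
$\mu^2I$. This second result allows growing dimensions. It requires that
the residual degrees of freedom dominate $d$, and that the smallest
concentration eigenvalue dominate $k$ in just-identified models and
$k^{3/2}$ in over-identified ones. Both values are attained by
computable intervals around two-stage least squares that have
finite-sample coverage. In these models, therefore, no bias correction
can remove the quadratic barrier in the dimension. We also prove
finite-sample lower bounds on average false coverage that identify
conditions under which the Anderson--Rubin method cannot be improved.
\end{abstract}

\section{Introduction}

The validity of an instrument is a statement about the instrument and
the structural noise. Most inference for instrumental variables (IV)
assumes more, namely that the endogenous covariates of one unit are
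independent of the noise of all other units. This can fail when the
covariates are prices set in a common market, treatments allocated
under a capacity constraint, or exposures that travel between
locations. None of these mechanisms makes the instrument invalid.

Xia, Wainwright and Newey~\cite{XWN} developed non-asymptotic IV theory
that avoids the extra assumption. They take the products of instruments
and noise to be independent and leave the law of the covariates open.
With one covariate and one instrument, they obtain a computable interval
that approaches the classical one as the instrument becomes strong. With
$d$ covariates, their bound for one coefficient has a remainder that
cannot be computed and that is negligible when $d^2/n\to0$. They suggest
that $d\log d/n\to0$ may suffice at the cost of a logarithmic factor.
They leave open the treatment of over-identification, confidence
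intervals with exogenous covariates, and the conservativeness of their
intervals. Behind these questions is a single one: how much precision
must be given up when the first stage is not modeled?

The literature offers procedures at two extremes. The Anderson--Rubin
(AR) test~\cite{AR} and its projections~\cite{Duf,DT} are valid for any
first stage, and are usually regarded as wasteful. Under independent
sampling one can do much better. Score and conditional tests remove the
cost of over-identification~\cite{Kle,Mor,AMS}, and subvector tests
remove the cost of projection~\cite{GKMC,GKM,LB,HW}. Limited information
maximum likelihood and the jackknife correct the bias from many
instruments~\cite{Bek,AIK}. Higher-order debiasing takes estimating
equations past the barrier $d^2\ll n$~\cite{LSMDW,CK}. Other work gives
non-asymptotic IV confidence sets~\cite{GR,Hor}, or treats dependence of
a known form, such as clusters~\cite{FLM} or feedback in
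time~\cite{KDLMW,LYGKZ,MS}. We know of no lower bound that says which of
the gains over AR survive when the form of the dependence is unknown.

\subsection{Our contributions}

We answer this question for fixed instruments and homoskedastic Gaussian
noise. We require coverage over a large class of first stages and
measure length on the textbook i.i.d.\ model. The lower bounds thus show
what robustness costs even when nothing has gone wrong.

Theorem~\ref{ThmCI} gives computable intervals with finite-sample
coverage, allowing for over-identification and exogenous covariates. It
involves a measure $B$ of instrument weakness.
Theorem~\ref{ThmOpt}, our main result, shows that these intervals have
the smallest possible critical values, including the constants:
\begin{center}
\begin{tabular}{ll}
\hline
Assumption on the first stage & Optimal critical value\\ \hline
None ($k$ and $d$ fixed) & $1-\delta$ quantile of $\chi_k$\\
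Gaussian regression, arbitrarily coupled with the noise &
$1-\delta$ quantile of $|N|+B$\\
Gaussian regression, jointly Gaussian with the noise &
$1-\delta$ quantile of $|N+B|$\\ \hline
\end{tabular}
\end{center}
Here $N$ is standard normal. The result is asymptotic and holds under
the strength condition~\eqref{EqnRegime}. In the just-identified setting
of~\cite{XWN} we have $B\asymp d/\sqrt n$, so that $d^2/n\to0$ is
necessary for any valid interval to match the classical one.

Theorems~\ref{ThmAR} and~\ref{ThmMany} are finite-sample lower bounds on
false coverage. The first concerns an unrestricted first stage. After
averaging over a standard invariance group, every valid set is dominated
by the projection of a test based on the AR statistic. With strong
instruments, the usual projected AR set is optimal up to a factor
$1-\delta$. The second concerns one covariate and a Gaussian prior on
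the first stage. Under an explicit condition, the AR test with known
covariance is exactly optimal even among tests that may assume joint
normality.

Several ingredients are borrowed. Folded normal critical values, and
lower bounds on length at a favorable model, come from the theory of
inference with bounded bias~\cite{Don,Low,AK}. The expansion behind $B$
is that of Nagar~\cite{Nag}. The invariance group is the one
in~\cite{GKM}, and the Gaussian prior on the first stage follows
Chamberlain and Imbens~\cite{CI}. M\"uller~\cite{Mul} derives optimality
from a demand for validity over a large class of models. The Scheff\'e
constant also appears as the worst case in post-selection
inference~\cite{BBBZZ}. What we add are the least favorable first
stages. They keep the structural noise i.i.d.\ Gaussian and produce data
that mimic the textbook model.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$
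and $\|\cdot\|_\nuc$ for the Frobenius and nuclear norms, and $A^+$ for
the pseudo-inverse. A noncentral chi-squared variable is denoted by
$\chi^2_k(\lambda)$. The $1-\delta$ quantiles of $|N|$, $|N+B|$ and
$\chi_k^2$ are $r_\delta$, $\cv_\delta(B)$ and $c_\delta$. Throughout,
$\delta\in(0,1/4]$. The length of an interval $C$ is $|C|$, and TV
stands for total variation distance.

\subsection{Paper organization}

Section~\ref{SecBack} defines the model and the classes of first stages.
Section~\ref{SecMain} states the four theorems, and
Section~\ref{SecUses} draws some consequences. Section~\ref{SecDisc}
discusses limitations. All proofs are in the appendices.

\section{Background}\label{SecBack}

\subsection{The model and its canonical form}

We observe $y\in\R^n$ and $X\in\R^{n\times d}$ with
\begin{align}\label{EqnModel}
y=X\beta^*+W\alpha^*+\eps,\qquad \eps\sim\Nor(0,\sigma^2I_n),
\end{align}
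where $\sigma>0$ is unknown. The exogenous covariates
$W\in\R^{n\times p}$ and the instruments $Z\in\R^{n\times k}$ are fixed.
We assume that $k\ge d$, that $[Z,W]$ has full column rank, and that
$\nu:=n-k-p>d$. The target is $\theta^*=\langle u,\beta^*\rangle$ for a
given $u\ne0$.

Let the columns of $Q_1\in\R^{n\times k}$ be an orthonormal basis for
the instruments after $W$ is partialled out. Let
$Q_2\in\R^{n\times\nu}$ be an orthonormal basis for the complement of
$[Z,W]$. With $\widehat\gamma=Q_1^Ty$ and $\Gh=Q_1^TX$, we have
\begin{align*}
\widehat\gamma=\Gh\beta^*+\sigma\xi,\qquad
\xi:=Q_1^T\eps/\sigma\sim\Nor(0,I_k).
\end{align*}
The two-stage least squares (2SLS) estimate is
$\widehat\beta=\Gh^+\widehat\gamma$. We set
$\widehat\theta=\langle u,\widehat\beta\rangle$ and
\begin{align*}
\widehat v=(\Gh^+)^Tu,\qquad
\widehat\sigma=\frac{\|Q_2^T(y-X\widehat\beta)\|}{\sqrt\nu},\qquad
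\widehat\se=\widehat\sigma\|\widehat v\|,\qquad
\Sh=\frac{X^TQ_2Q_2^TX}{\nu}.
\end{align*}
When $\Gh$ has rank $d$, the error is
$\widehat\theta-\theta^*=\sigma\langle\widehat v,\xi\rangle$.

\subsection{Four classes of first stages}

We consider nested classes $\Pall\supset\Pmar\supset\Plin\supset\Piid$
of models of the form~\eqref{EqnModel}.
\begin{itemize}
\item In $\Pall$, the joint law of $(X,\eps)$ is arbitrary.
\item In $\Pmar$, we have $X=Z\Pi+W\Phi+V$, where the rows of $V$ are
i.i.d.\ $\Nor(0,\Sigma)$ with $\Sigma\succ0$. The coupling of $V$ and
$\eps$ is arbitrary.
\item In $\Plin$, the pair $(V,\eps)$ is also jointly Gaussian. This
allows linear spillovers between units.
\item In $\Piid$, the pairs $(V_i,\eps_i)$ are also i.i.d., with
nonsingular covariance.
\end{itemize}
A confidence set $C$, possibly randomized, is \emph{valid} on a class if
$P[\theta^*\in C]\ge1-\delta$ for every model $P$ in it. The class
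$\Pall$ is the Gaussian version of the setting of~\cite{XWN}. The class
$\Pmar$ corresponds to their results that also use concentration of
$\Gh$, but nothing about its joint law with the noise. Gaussian noise
does not meet their boundedness condition; it falls under the
sub-Gaussian extension that they describe.

For a model in $\Pmar$, let $\Gamma=\E[\Gh]$, and let
$\mu_1\le\dots\le\mu_d$ be the singular values of $\Gamma\Sigma^{-1/2}$.
Their squares are the eigenvalues of the concentration matrix. When
$\mu_1>0$, put $v=(\Gamma^+)^Tu$, and let $\se=\sigma\|v\|$ be the
classical standard error. Our measure of weakness is
\begin{align}\label{EqnB}
B=B(\Gamma,\Sigma):=\sum_{j=1}^d\frac1{\mu_j}
+(k-d)\,\frac{\|\Sigma^{1/2}\Gamma^+v\|}{\|v\|}.
\end{align}
We have $B\le k/\mu_1$, with equality when the $\mu_j$ are equal. The
sample versions are $\widehat B=B(\Gh,\Sh)$ and
$\widehat\mu_1=1/\|\Sh^{1/2}\Gh^+\|$.

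\section{Main results}\label{SecMain}

\subsection{Computable confidence intervals}

Let $f_\delta^2$ be $k$ times the $1-\delta$ quantile of the $F_{k,\nu}$
distribution. Given $\delta'\in(0,1)$, define
\begin{align*}
t=\sqrt{2\log(7/\delta')},\qquad K=\sqrt k+\sqrt d+t,\qquad
\widehat\kappa=\frac{K}{\widehat\mu_1},\qquad
\kappa_0=\frac{\sqrt d+t}{\sqrt\nu}.
\end{align*}
The intervals below are taken to be $\R$ if their denominator vanishes
or $\Gh$ has rank less than $d$.

\begin{theorem}\label{ThmCI}
The following hold for all sample sizes, dimensions and instrument
strengths.
\begin{enumerate}
\item[(a)] The interval
$\widehat\theta\pm\widehat\se\;f_\delta/(1-f_\delta/\widehat\mu_1)_+$ is
valid on $\Pall$.
\item[(b)] The interval
\begin{align}\label{EqnCI}
\widehat\theta\;\pm\;\widehat\se\;
\frac{\Psi(\widehat B)+5\widehat\kappa/\sqrt{\delta'}
+10K\widehat\kappa^2\,\mathbf 1\{k>d\}}
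{\big(1-10(\widehat\kappa+\kappa_0)\big)_+}
\end{align}
has coverage at least $1-\delta-\delta'$ on $\Pmar$ with
$\Psi(B)=r_\delta+B$, and on $\Plin$ with $\Psi(B)=\cv_\delta(B)$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{AppCI}.

\paragraph{Some remarks:}
Part (a) is an elementary enclosure of the projected AR set. For $k=d=1$
it has the same form as the scalar interval in~\cite{XWN}. Part (b) is
based on the expansion
\begin{align}\label{EqnHeur}
\frac{\widehat\theta-\theta^*}{\se}\;\approx\;
\frac{\langle v,\xi\rangle}{\|v\|}+g^T\bS\xi .
\end{align}
Here $g\sim\Nor(0,I_k)$ is a linear function of the first-stage errors,
and $\bS\succ0$ has trace $B$. Under i.i.d.\ sampling, the mean of the
second term is the Nagar bias, which can be estimated. Under an unknown
coupling, $g$ may equal $\xi$ or $-\xi$, and the second term is then
close to $B$ or $-B$. We show next that the data cannot rule this out.

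\subsection{Optimal critical values}

Consider a sequence of problems indexed by $n$, in which $k$, $d$, $p$
and $u$ may vary. Fix reference first stages $(\Gamma_n,\Sigma_n)$, with
weakness $B_n$ and with singular values such that
\begin{align}\label{EqnRegime}
\frac d\nu\to0,\quad\text{and either}\quad
\text{(i) }k=d\text{ and }\frac{k}{\mu_1^2}\to0,\quad\text{or}\quad
\text{(ii) }\frac{k^{3/2}}{\mu_1^2}\to0 .
\end{align}
Let $\mathcal M_n(\eta)$ be the set of models in $\Piid$ with
$\Sigma=\Sigma_n$ and
\begin{align*}
(1-\eta)\Gamma_n^T\Gamma_n\preceq\Gamma^T\Gamma\preceq
(1+\eta)\Gamma_n^T\Gamma_n,\qquad |B-B_n|\le\eta(1+B_n).
\end{align*}
These are the textbook models of nearly the given strength, with any
coefficient vector and any orientation of $\Gamma$. A sequence $\ell_n$
is \emph{attainable} for a class $\mathcal P$ if, for some
$\eta\in(0,1)$, there are intervals $C_n$ that are valid on $\mathcal P$
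and satisfy
\begin{align*}
\sup_{P\in\mathcal M_n(\eta)}P\big[|C_n|>2\ell_n\,\se\big]\to0 .
\end{align*}
We call $\ell_n^*$ the \emph{optimal critical value} if
$\lambda\ell_n^*$ is attainable for every constant $\lambda>1$ and for
no constant $\lambda<1$.

\begin{theorem}\label{ThmOpt}
Under condition~\eqref{EqnRegime}, the optimal critical value is
\begin{enumerate}
\item[(a)] $\cv_\delta(B_n)$ for $\Plin$;
\item[(b)] $r_\delta+B_n$ for $\Pmar$;
\item[(c)] $\sqrt{c_\delta}$ for $\Pall$, provided that $k$ and $d$ are
fixed.
\end{enumerate}
In each case it is attained by the corresponding interval of
Theorem~\ref{ThmCI}, with $\delta-\delta'$ in place of $\delta$
in~\eqref{EqnCI}.
\end{theorem}
\noindent The proof is in Appendix~\ref{AppOpt}.

\paragraph{Some remarks:}
The lower bounds apply to all intervals, whatever their center. They
remain true if the procedure knows the reference first stage, and if it
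is only asymptotically valid, uniformly over the class. Parts (a) and
(b) allow $B_n\to\infty$. At the $95\%$ level, their critical values
differ by less than $0.32$, so linear spillovers account for almost all
of the loss.

Part (c) shows that the scalar result of~\cite{XWN} is special. With an
unrestricted first stage, the classical interval can be matched only
when $k=1$. The $95\%$ critical value is $2.45$ for $k=2$ and $4.28$ for
$k=10$, however strong the instruments are.

\subsection{Finite-sample optimality of the Anderson--Rubin method}

The projected AR set is
\begin{align*}
C_\AR=\big\{\langle u,\beta\rangle:\ \|Q_1^T(y-X\beta)\|^2\le
f_\delta^2\,\|Q_2^T(y-X\beta)\|^2/\nu\big\}.
\end{align*}
It is valid on $\Pall$. Its length is random when $k>d$, so we compare
it with other sets through the probability of containing a given value
$b$.

\subsubsection{An unrestricted first stage}

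Fix $P\in\Piid$ with $\mu_1>0$. The rows of $Y=[\widehat\gamma,\Gh]$ are
independent and Gaussian, with a common covariance $\Omega$. Let
$\mathcal L_b\subset\R^{d+1}$ be the $d$-dimensional span of the vectors
$(1,-\beta)$ with $\langle u,\beta\rangle=b$. Define
\begin{align*}
\AR(w)=\frac{\|Yw\|^2}{w^T\Omega w},\qquad
\lambda=\min_{w\in\mathcal L_b\setminus\{0\}}
\frac{\|\E[Y]w\|^2}{w^T\Omega w}.
\end{align*}
With strong instruments and $b$ near $\theta^*$, the noncentrality
$\lambda$ is close to $(b-\theta^*)^2/\se^2$.

Consider the maps $Y\mapsto O_1YO_2$, where $O_1$ is orthogonal and
$O_2$ is a rotation of $\mathcal L_b$, in the inner product given by
$\Omega$, that fixes the complement. Let $\Pbar$ be the law of the data
after a uniformly random map of this form. It is a mixture of textbook
models with the same $\Omega$ and $\lambda$. For invariant sets such as
$C_\AR$, the laws $P$ and $\Pbar$ give the same probability of
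containing $b$.

\begin{theorem}\label{ThmAR}
Let $C$ be any confidence set that is valid on $\Pall$.
\begin{enumerate}
\item[(a)] There is a function $\psi:[0,\infty)\to[0,1]$, not depending
on $\E[Y]$, such that $\E\psi(\chi_k^2)\ge1-\delta$ and
\begin{align*}
\Pbar[b\in C]\;\ge\;\E_P\sup_{w\in\mathcal L_b\setminus\{0\}}
\psi(\AR(w)).
\end{align*}
\item[(b)] If $d=1$, then
$\Pbar[b\in C]\ge\PP[\chi_k^2(\lambda)\le c_\delta]$. If $d\ge2$ and
$\delta_*:=\delta+\exp\{-\frac12(\mu_1/2-\sqrt k)_+^2\}<1$, then
\begin{align}\label{EqnAR}
\Pbar[b\in C]\;\ge\;(1-\delta_*)\,
\PP\big[\chi^2_{k-d+1}(\lambda)\le c_{\delta_*}\big]-(\delta_*-\delta).
\end{align}
The factor $1-\delta_*$ can be omitted once $\lambda$ exceeds a
threshold that depends only on $(k,d,\delta_*)$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{AppAR}.

The bound in part (a) is the acceptance probability of a projection: draw
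a uniform variable $U$, and keep $b$ if $U<\psi(\AR(w))$ for some
$w\in\mathcal L_b$. As $\mu_1,\nu\to\infty$ with $(k,d,\lambda)$ fixed,
we have
\begin{align}\label{EqnARlimit}
P[b\in C_\AR]\to\PP\big[\chi^2_{k-d+1}(\lambda)\le c_\delta\big].
\end{align}
In this limit, no valid set has average false coverage below $1-\delta$
times that of $C_\AR$, and for large $\lambda$ none improves on it at
all. For small $\lambda$ the factor cannot be omitted in general, since a
randomized set may be empty with probability $\delta$. The degrees of
freedom that subvector tests recover under i.i.d.\ sampling are
therefore a return on that assumption.

\subsubsection{Linear spillovers and many instruments}

Now take $d=1$ and $u=1$. Fix a model in $\Piid$ and a value $b$. Let
$\sigma_b^2$ be the variance of $\eps_i+(\beta^*-b)V_i$, let $\rho_b$ be
its correlation with $V_i$, and put
$\Delta=(\beta^*-b)\sqrt\Sigma/\sigma_b$. Let $\Pbar$ now be the mixture
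obtained by drawing $\Gamma\sim\Nor(0,F\Sigma I_k)$. The number $F>0$ is
the expected value of $\mu_1^2/k$.

\begin{theorem}\label{ThmMany}
Suppose that $|\Delta|\le1$ and $|\rho_b|+F|\Delta|\le1$. Then every
confidence set that is valid on $\Plin$ satisfies
\begin{align*}
\Pbar[b\in C]\;\ge\;\PP\big[(1+F\Delta^2)\chi_k^2\le c_\delta\big].
\end{align*}
The right side is the acceptance probability of the AR test with known
$\Omega$.
\end{theorem}
\noindent The proof is in Appendix~\ref{AppMany}.

\section{Uses of the bounds}\label{SecUses}

\subsection{A rule for non-Gaussian data}

The correction by $\widehat B$ does not depend on normality.

\begin{corollary}\label{CorSub}
Consider a sequence of models as in $\Pmar$ that
satisfy~\eqref{EqnRegime}, with normality replaced by the following
conditions. The variables $\eps_i/\sigma$ are independent, as are the
vectors $\Sigma^{-1/2}V_i$. Both have mean zero, identity covariance and
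uniformly bounded sub-Gaussian norms. The largest row norm of $Q_1$
tends to zero. Then for every $\eta>0$, the interval
$\widehat\theta\pm(1+\eta)(r_\delta+\widehat B)\,\widehat\se$ has
limiting coverage at least $1-\delta$.
\end{corollary}
\noindent The proof is in Appendix~\ref{AppSub}.

\subsection{Many endogenous covariates}

Suppose that $k=d=o(\nu)$ and that $\mu_j^2\asymp n$ for all $j$. Then
$B\asymp d/\sqrt n$, and the optimal half-length on $\Plin$ and $\Pmar$
is of order $(1+d/\sqrt n)\,\se$. The condition $d^2/n\to0$
in~\cite{XWN} is thus needed by every procedure, and not only by theirs.

In particular, a logarithmic critical value cannot be valid on these
classes throughout the range $d\log d=o(n)$. The argument for that range
in~\cite{XWN} places $\widehat v-v$ in an $\ell_1$-ball, but takes the
radius from an $\ell_2$-bound of order $\sqrt{d/n}$. For diagonal
$\Gamma$ and $\Sigma$, the relative $\ell_1$-error is of order $B$.

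\subsection{One covariate and many instruments}

Let $d=1$, $k\to\infty$ and $F=\mu_1^2/k$, so that $B=\sqrt{k/F}$. On
$\Plin$ there are three regimes.
\begin{itemize}
\item If $F\gg k$, robustness is asymptotically free.
\item If $\sqrt k\ll F\lesssim k$, the optimal critical value is
$\cv_\delta(\sqrt{k/F})$, and it is attained around 2SLS. Centering at a
bias-corrected estimate cannot shorten the interval.
\item If $k^{-1/2}\ll F\ll\sqrt k$ and the correlation of $\eps_i$ and
$V_i$ is bounded away from $\pm1$, the AR test is optimal in the sense
of Theorem~\ref{ThmMany}. Indeed, its power rises to one on the scale
$F\Delta^2\asymp k^{-1/2}$, where both $\Delta$ and $F\Delta$ tend to
zero.
\end{itemize}
In the least favorable model for Theorem~\ref{ThmMany}, the matrix
$\cov(V,\eps)$ is a combination of $I_n$ and $Q_1Q_1^T$. If the
instruments are indicators of judges and $p=0$, this means that the
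treatment of each case responds to the mean noise among the cases of
its judge.

\section{Discussion}\label{SecDisc}

We have found the exact critical values that are needed when the
dependence between a first stage and the structural noise is left open.
They grow with the number of instruments, at a rate set by $B$ when the
first stage is a Gaussian regression, and regardless of strength when it
is unrestricted. Methods that do better must use some further
information about dependence across units.

Our results have limits. The optimality statements assume homoskedastic
Gaussian noise. The lower bounds persist for any larger class of noise
laws, but we do not give matching intervals under heteroskedasticity.
For over-identified models with $d\ge2$, we do not determine the optimal
critical value outside condition~\eqref{EqnRegime}. The constants
in~\eqref{EqnCI} are conservative, and we have made no numerical study
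of them. It would also be useful to know how much of the loss is
recovered when the network of spillovers is partly known.

\appendix

\section{Proof of Theorem~\ref{ThmCI} and
Corollary~\ref{CorSub}}\label{AppCI}

The standard facts (F1)--(F5) used in the proofs are stated in
Appendix~\ref{AppAux}.

\subsection{Proof of part (a)}

With probability $1-\delta$ we have
$\|Q_1^T\eps\|\le f_\delta\|Q_2^T\eps\|/\sqrt\nu$. Put
$D=\|\Gh(\widehat\beta-\beta^*)\|$, which is at most $\|Q_1^T\eps\|$.
The triangle inequality gives
$\|Q_2^T\eps\|/\sqrt\nu\le\widehat\sigma+D/\widehat\mu_1$. Hence
$D(1-f_\delta/\widehat\mu_1)\le f_\delta\widehat\sigma$, and the claim
follows from $|\widehat\theta-\theta^*|\le\|\widehat v\|D$.

\subsection{Proof of part (b)}

By a change of coordinates we may take $\Sigma=I$ and $\sigma=1$, so
that $\Gh=\Gamma+G$ with $G$ standard Gaussian. When $\Gamma$ has rank
$d$, let $v_0=v/\|v\|$, and let $P^\perp$ project onto the complement of
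its range. Define $\bS$, $g$ and $H$ by
\begin{align*}
\bS&=\big((\Gamma^+)^T\Gamma^+\big)^{1/2}+\|\Gamma^+v_0\|P^\perp,\\
\bS g&=-(\Gamma^+)^TG^Tv_0+P^\perp G\Gamma^+v_0,\qquad
H=\tfrac12\big(g^T\bS g+\xi^T\bS\xi\big).
\end{align*}
Then $\tr\bS=B$, $\|\bS\|\le1/\mu_1$ and $|g^T\bS\xi|\le H$. The two
terms in $\bS g$ are independent and their covariances add to $\bS^2$,
so $g\sim\Nor(0,I_k)$. The next lemma is deterministic.

\begin{lemma}\label{LemExp}
Suppose that $\Gamma$ and $\Gh$ have rank $d$ and that
$\|G\|\max\{\|\Gamma^+\|,\|\Gh^+\|\}\le\kappa<1$. Let
$R=\langle\widehat v,\xi\rangle/\|v\|-\langle v_0,\xi\rangle-g^T\bS\xi$
and $\widetilde B=B(\Gh,I)$. Then
\begin{align*}
\|\widehat v-v\|\le\sqrt2\kappa\|v\|,\qquad |R|\le3\kappa^2\|\xi\|,\qquad
|\widetilde B-B|\le5k\kappa/\mu_1 .
\end{align*}
If $k=d$, then also $|R|\le\frac{\kappa}{1-\kappa}H$ and
$|\widetilde B-B|\le\kappa\min\{B,\widetilde B\}$.
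\end{lemma}

\begin{proof}
Let $\widehat P^\perp$ project onto the complement of the range of
$\Gh$. From $\Gh^Tv=u+G^Tv$ and $v=(\Gh-G)\Gamma^+v$, we obtain
\begin{align}\label{EqnId}
\widehat v-v=-(\Gh^+)^TG^Tv+\widehat P^\perp G\Gamma^+v .
\end{align}
The two terms are orthogonal, which gives the first bound. It holds for
every $u$, so $\|\Gh^+-\Gamma^+\|\le\sqrt2\kappa/\mu_1$. The projections
have equal rank, so
$\|\widehat P^\perp-P^\perp\|=\|\widehat P^\perp\Gamma\Gamma^+\|\le\kappa$.
Removing the hats on the right of~\eqref{EqnId} therefore changes it by
at most $(\sqrt2+1)\kappa^2\|v\|$, which bounds $R$.

By Weyl's inequality, corresponding singular values of $\Gamma^+$ and
$\Gh^+$ differ by at most $\kappa$ times the smaller of the two. The
unit vectors along $v$ and $\widehat v$ differ by at most
$2\sqrt2\kappa$. Hence the coefficient of $k-d$ in~\eqref{EqnB} changes
by at most $3\sqrt2\kappa/\mu_1$. This proves both bounds on
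$\widetilde B-B$.

If $k=d$, rotate the covariates so that $\Gamma=\bS^{-1}$. Then
$g=-G^Tv_0$, and~\eqref{EqnId} reads
\[
(\widehat v-v)/\|v\|=\bS^{1/2}\big(I+\bS^{1/2}G^T\bS^{1/2}\big)^{-1}
\bS^{1/2}g.
\]
The middle factor is within $\kappa/(1-\kappa)$ of $I$, which gives the
remaining bound.
\end{proof}

By (F1), the following hold outside an event of probability
$5\delta'/7$:
\begin{align*}
\|G\|\le K,\qquad \|\xi\|\le K,\qquad \|\Sh^{1/2}-I\|\le\kappa_0,\qquad
\|Q_2^T\eps\|\ge(1-\kappa_0)\sqrt\nu .
\end{align*}
We may assume that $\widehat\kappa+\kappa_0<1/10$, since the interval is
$\R$ otherwise. The smallest singular values of $\Gh$ and $\Gamma$ are
then at least $(1-\kappa_0)\widehat\mu_1-K\ge0.9\,\widehat\mu_1$. Thus
$\Gamma$ has rank $d$, and Lemma~\ref{LemExp} applies with
$\kappa=\widehat\kappa/0.9\ge K/\mu_1$.

Whatever the coupling, $H$ has mean $B$ and variance at most
$2\|\bS\|_F^2\le2k/\mu_1^2$. Hence $H\le B+\phi$ outside an event of
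probability $\delta'/7$, where
$\phi:=\sqrt{14k/\delta'}/\mu_1\le5\widehat\kappa/\sqrt{\delta'}$. We
claim that, outside a further event of probability $\delta+\delta'/7$,
\begin{align*}
|\langle v_0,\xi\rangle+g^T\bS\xi|\le\Psi(B)+\phi .
\end{align*}
On $\Pmar$, this holds when $|\langle v_0,\xi\rangle|\le r_\delta$. On
$\Plin$, the pair $(g,\xi)$ is Gaussian. Then $g^T\bS\xi$ has a mean
$m\in[-B,B]$ and variance at most $2\|\bS\|_F^2$. So it is within $\phi$
of $m$ with probability at least $1-\delta'/7$, and
$|\langle v_0,\xi\rangle+m|\le\cv_\delta(B)$ with probability at least
$1-\delta$.

The function $\Psi$ is increasing and $1$-Lipschitz, with
$\Psi(B)\ge B$. In particular $\Psi(aB)\le a\Psi(B)$ for $a\ge1$. Also
$\widetilde B\le\widehat B/(1-\kappa_0)$ and $k/\mu_1\le K\kappa$. Using
the last part of Lemma~\ref{LemExp} when $k=d$, and the first part
otherwise, we get
\begin{align*}
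|\widehat\theta-\theta^*|\le\|v\|\,
\frac{\Psi(\widehat B)+\phi+8K\kappa^2\mathbf 1\{k>d\}}
{(1-\kappa_0)(1-\kappa)^2}.
\end{align*}
Finally, $\|\widehat v\|\ge(1-\sqrt2\kappa)\|v\|$ and
$\widehat\sigma\ge1-\kappa_0-\|\Sh^{1/2}\Gh^+\xi\|\ge1-\kappa_0-1.1\kappa$.
The product of all the factors in the denominator is at least
$1-2\kappa_0-4.6\kappa\ge1-10(\widehat\kappa+\kappa_0)$. Since
$8\kappa^2\le10\widehat\kappa^2$, the proof is complete.

\subsection{Proof of Corollary~\ref{CorSub}}\label{AppSub}

Again take $\Sigma=I$ and $\sigma=1$. Net arguments and (F2) give
$\|G\|+\|\xi\|=O_p(\sqrt k)$, $\|\Sh-I\|=o_p(1)$ and
$\|Q_2^T\eps\|^2/\nu=1+o_p(1)$. Under~\eqref{EqnRegime},
Lemma~\ref{LemExp} then yields
\begin{align}\label{EqnCons}
R=o_p(1+H),\qquad \widehat B=B+o_p(1+B),\qquad
\widehat\se/\se=1+o_p(1).
\end{align}
The unit vector $q=Q_1v_0$ has $\|q\|_\infty\to0$. So
$\langle v_0,\xi\rangle=\langle q,\eps\rangle$ is asymptotically
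standard normal.

It remains to show that $H=B+o_p(1+B)$. We have $\E H=B$, and
\[
g^T\bS g=\Big\|(\Gamma^T\Gamma)^{-1/4}\sum_iq_iV_i\Big\|^2
+\frac{\|P^\perp G\Gamma^+v_0\|^2}{\|\Gamma^+v_0\|}.
\]
Separating the diagonal and off-diagonal terms shows that the first
summand has variance $O(\|q\|_\infty^2B^2+k/\mu_1^2)$. The second
summand and $\xi^T\bS\xi$ are quadratic forms in independent scalars,
and have variance $O(k/\mu_1^2)$. This proves the claim.

\section{Proof of Theorem~\ref{ThmOpt}}\label{AppOpt}

\subsection{Attainability}

For Gaussian errors, the relations~\eqref{EqnCons} hold uniformly over
$\mathcal M_n(\eta)$, and they do not use the condition on $Q_1$. For
fixed $\delta'$, the quantities $\widehat\kappa$, $\kappa_0$ and
$K\widehat\kappa^2\mathbf 1\{k>d\}$ tend to zero in probability. Both
choices of $\Psi(B)$ are at least a constant multiple of $1+B$, and are
continuous in $\delta$ uniformly in $B$. Taking $\eta$ and $\delta'$
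small proves attainability in parts (a) and (b). For part (c), use
$f_\delta\to\sqrt{c_\delta}$ and $\widehat\mu_1\to\infty$.

\subsection{A reduction for the lower bounds}

Let $C_n$ be valid intervals that attain $\ell_n$. We regard any
randomization as part of the data. It suffices to show that
$\liminf\ell_n/\ell_n^*\ge1$ along some subsequence. For a random
variable $T$, let $\ell(T)$ be the smallest half-length of a closed
interval that contains $T$ with probability at least $1-\delta$.

\begin{lemma}\label{LemRed}
Let $\omega$ be a random element with a fixed law, let $T=T(\omega)$,
and let $s_n>0$. Let $Q_n$ be a joint law of $\omega$, $\theta^*$ and
the data. Let $\Pbar_n$ be a law of the data under which
$|C_n|\le2\ell_n(1+o_p(1))$. Suppose that
\begin{enumerate}
\item[(A)] $Q_n[\theta^*\in C_n]\ge1-\delta-o(1)$;
\item[(B)] $(\widehat\theta-\theta^*)/s_n=T+o_p(1)$ under $Q_n$;
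\item[(C)] for almost every $\omega$, the $Q_n$-law of the data given
$\omega$ is within $o(1)$ of $\Pbar_n$ in TV.
\end{enumerate}
Then $\liminf\ell_n/s_n\ge\ell(T)$.
\end{lemma}

\begin{proof}
Suppose that $\ell_n/s_n\le L$ along a subsequence, and fix $\iota>0$.
Let $J_n$ be the closed $\iota$-neighborhood of
$(\widehat\theta-C_n)/s_n$. By (A) and (B), it contains $T$ with
probability at least $1-\delta-o(1)$. By (C), this stays true if the
data are drawn from $\Pbar_n$ independently of $\omega$. The half-length
of $J_n$ is then at most $L+2\iota$ with probability tending to one.
Hence $\ell(T)\le L+2\iota$.
\end{proof}

We need the following values, in which $s$ is an independent random sign
and $a\ge0$:
\begin{align}\label{EqnShort}
\ell(sa)=a,\qquad \ell(N+sa)=\cv_\delta(a),\qquad
\ell\big(N+a\operatorname{sign}N\big)=r_\delta+a,\qquad
\ell(s\chi_k)=\sqrt{c_\delta}.
\end{align}
The first holds because $\delta<1/2$. For the second, let
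$h_l(x)=\PP[N\le x+l]-\PP[N\le x-l]$. The interval $[x-l,x+l]$ has mass
$\frac12\{h_{l-a}(x)+h_{l+a}(x)\}$. This is at most $1/2$ if $l<a$, and
is maximized at $x=0$ otherwise. For the third, the interval must
contain the gap $(-a,a)$, and deleting the gap leaves a standard normal
law. For the fourth, the interval is $[-l_1,l_2]$, where the
distribution function of $\chi_k$ averages at least $1-\delta$ over
$l_1$ and $l_2$. Since $\delta\le1/4$, both points are at least the
median. The distribution function is concave there, so
$(l_1+l_2)/2\ge\sqrt{c_\delta}$.

\subsection{Proof of the lower bounds in parts (a) and (b)}

Choose coordinates so that $\Sigma_n=I$ and $\Gamma_n^T\Gamma_n=M^2$,
where $M=\diag(\mu_j)$. Put $S=M^{-1}$, and scale $u$ so that
$\bar v=Su$ is a unit vector. Let
\[
a=S\bar v/\|S\bar v\|,\qquad P_\perp=I_d-\bar v\bar v^T,\qquad q=k-d.
\]
Then $B_n=\tr S+q\|S\bar v\|$. Pass to a subsequence along which
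$B_n\to B_\infty\in[0,\infty]$, and $q$ is either bounded or tends to
infinity. If $B_\infty=\infty$, both critical values are $(1+o(1))B_n$,
and it suffices to treat the smaller class $\Plin$.

In all the laws below, the $n-k$ rows of $[y,X]$ in an orthonormal basis
for the complement of $Q_1$ are i.i.d.\ $\Nor(0,I_{d+1})$ and
independent of everything else. The other rows are
\begin{align}\label{EqnY}
[\widehat\gamma,\Gh]=O\begin{bmatrix}x+e_1&\Gamma_1+G_1\\
e_2&G_2\end{bmatrix},\qquad \Gamma_1=M+\bar vh^T,
\end{align}
with blocks of $d$ and $q$ rows. The parameters are $x,h\in\R^d$ and an
orthogonal matrix $O$. The matrix $G$ obtained by stacking $G_1$ and
$G_2$ is standard Gaussian. Stacking $e_1$ and $e_2$ into $e$, we have a
model with $\alpha^*=0$ and
\[
\beta^*=\Gamma_1^{-1}x,\qquad \sigma^2=1+\|\beta^*\|^2,\qquad
\sigma\xi=O(e-G\beta^*).
\]
For fixed parameters, the model belongs to $\Pmar$ if
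$e-G\beta^*\sim\Nor(0,\sigma^2I_k)$. It belongs to $\Plin$ if $(e,G)$ is
also jointly Gaussian. It belongs to $\Piid$ if $e$ is standard Gaussian
and independent of $G$.

\paragraph{The prior and the law $\Pbar_n$:}
Draw $O$ from the Haar measure, independently of $(x,h)$. There are two
cases.

\emph{Case 1: condition (ii) of~\eqref{EqnRegime} holds, or
$B_\infty<\infty$.} Then $(1+B_n)^2k/\mu_1^2\to0$. Let $\eta_n\to0$
slowly enough, and draw $x$ and $h$ independently with
\begin{align*}
x\sim\Nor(0,\tau I),\qquad h\sim\Nor(0,\tau'M),\qquad
\tau=\frac{\eta_n\mu_1^2}{k}\to\infty,\qquad
\tau'=\frac{1+B_n}{\eta_n\tau}.
\end{align*}

\emph{Case 2: otherwise.} Then $k=d$ and $B_\infty=\infty$. Draw $x$ and
$h$ independently from $\Nor(0,I)$.

Let $\Pbar_n$ be the resulting mixture of models in $\Piid$. We claim
that, in probability,
\begin{align}\label{EqnPrior}
\|Sh\|\to0,\qquad \frac{q\|S^2h\|}{1+B_n}\to0,\qquad
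\|\beta^*\|^2+q\langle a,\beta^*\rangle^2\to0 .
\end{align}
In Case 1, we have
$\E\|Sh\|^2=\tau'\tr S\le(1+B_n)^2k/(\eta_n\mu_1)^2$. This gives the
first claim. It also gives the second, because
$\|S^2h\|\le\|Sh\|/\mu_1$ and $q^2k/\mu_1^4\to0$. When
$\|Sh\|\le1/2$, we have $\|\Gamma_1^{-1}\|\le2/\mu_1$, and the third
quantity has conditional mean at most $4\tau k/\mu_1^2=4\eta_n$. In
Case 2, we have $\E\|Sh\|^2=\E\|Sx\|^2\le d/\mu_1^2$ and
$\|S\bar v\|\,\E|h^TSx|\le d/\mu_1^2$. The claims follow from the first
identity in
\begin{align*}
\Gamma_1^{-1}=S-\frac{S\bar v\,(Sh)^T}{1+\langle\bar v,Sh\rangle},\qquad
v_1:=\Gamma_1^{-T}u=\bar v-\frac{Sh}{1+\langle\bar v,Sh\rangle}.
\end{align*}
The argument in Case 2 does not use the independence of $x$ and $h$.

These identities and~\eqref{EqnPrior} give
\begin{align}\label{EqnStable}
\|v_1-\bar v\|+\|\Gamma_1^{-1}-S\|_\nuc=o_p(1),\qquad
q\,\|\Gamma_1^{-1}v_1-S\bar v\|=o_p(1+B_n).
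\end{align}
Also $\Gamma_1=(I+\bar v(Sh)^T)M$. Hence the model lies in
$\mathcal M_n(\eta)$ with probability tending to one, and
$\se=1+o_p(1)$. So $|C_n|\le2\ell_n(1+o_p(1))$ under $\Pbar_n$.

\paragraph{The law $Q_n$:}
Fix $\rho\in(0,1)$, and put $\bar g=G_1^T\bar v$. Let $N$, $\zeta_1$ and
$\zeta_2$ be independent and standard Gaussian. For $\Plin$, let $s$ be
an independent random sign. For $\Pmar$, let $s=\operatorname{sign}N$.
In~\eqref{EqnY}, take
\begin{align*}
e_1=N\bar v+P_\perp\big(-s\rho\bar g+\sqrt{1-\rho^2}\,\zeta_1\big),\qquad
e_2=s\rho_2G_2a+\sqrt{1-\rho_2^2}\,\zeta_2,
\end{align*}
where $\rho_2=\rho$ if $q\to\infty$ and $\rho_2=0$ otherwise. The vector
$e$ is standard Gaussian.

In Case 1, keep the same prior and set $\omega=(s,N)$. In Case 2, set
$\omega=s$. Given $s$, let $(x,h)$ be jointly Gaussian with standard
marginals and $\cov(x,h)=s\rho P_\perp$.

\paragraph{Verifying (A):}
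It suffices to show that, for parameters satisfying~\eqref{EqnPrior},
the law of $(e,G)$ is within $o(1)$ in TV of one that gives a model in
the class.

For $\Plin$, condition on $s$. The pair $(e,G)$ is Gaussian, with
covariance at least $(1-\rho)I$. The matrix $A=\E[e(G\beta^*)^T]$ is
block diagonal, with blocks $-s\rho P_\perp\beta^*\bar v^T$ and
$s\rho_2\langle a,\beta^*\rangle I_q$. Thus $\|A\|_F\to0$. Add $A+A^T$
to $\cov(e)$, and leave the other covariances unchanged. This makes
$\cov(e-G\beta^*)=\sigma^2I$ exactly, and by (F3) it costs $o(1)$ in TV.

For $\Pmar$, the coordinate of $e-G\beta^*$ along $(\bar v,0)$ is
$N-\langle\bar g,\beta^*\rangle$. Given $(s,G,\zeta_1,\zeta_2)$, the
other coordinates are fixed and $sN$ is half-normal. Replacing this
coordinate by $N$ therefore costs $O(\|\beta^*\|)$ in TV. Given $N$, the
other coordinates are centered Gaussian, with covariance
\[
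\diag\big(\sigma^2P_\perp,\;
(\sigma^2-2s\rho_2\langle a,\beta^*\rangle)I_q\big).
\]
By (F3), the law of $e-G\beta^*$ is within $o(1)$ of
$\Nor(0,\sigma^2I)$. By maximal coupling, we can make it exactly
Gaussian by changing $e$ on an event of probability $o(1)$, without
changing $G$.

\paragraph{Verifying (B):}
Lemma~\ref{LemExp} and condition~\eqref{EqnRegime} give
\begin{align*}
\widehat\theta-\theta^*=
\big\langle v_1-\Gamma_1^{-T}G_1^Tv_1,\;e_1-G_1\beta^*\big\rangle
+\big\langle G_2\Gamma_1^{-1}v_1,\;e_2-G_2\beta^*\big\rangle
+o_p(1+B_n).
\end{align*}
Apply (F4) conditionally on the parameters, together
with~\eqref{EqnPrior} and~\eqref{EqnStable}. At a cost of $o_p(1+B_n)$,
we may replace $\beta^*$ by $0$, $\Gamma_1^{-1}v_1$ by $S\bar v$, $v_1$
by $\bar v$, and $\Gamma_1^{-T}$ by $S$. What remains is
\[
N-\bar g^TSe_1+\|S\bar v\|\,e_2^TG_2a
=N+s\rho B_n+O_p(\sqrt k/\mu_1).
\]
So (B) holds with $s_n=1$ and $T=N+s\rho B_\infty$ if
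$B_\infty<\infty$. Otherwise it holds with $s_n=B_n$ and $T=s\rho$.

\paragraph{Verifying (C):}
The block matrix in~\eqref{EqnY} is a function of the three arrays
$(x+e_1,\,h+\bar g)$, $P_\perp G_1$ and $(e_2,G_2)$. They are
independent given $\omega$, and the second has the same law as under
$\Pbar_n$. In Case 2 the third is absent, and the cross-covariances of
$(x,h)$ and $(e_1,\bar g)$ cancel. The data then have exactly the law
$\Pbar_n$.

Now consider Case 1. Given $\omega$, the pair $(x+e_1,h+\bar g)$ is
Gaussian. Its law differs from the one under $\Pbar_n$ in three ways:
the first vector has mean $N\bar v$, its covariance is lowered by
$\bar v\bar v^T$, and the cross-covariance is $-s\rho P_\perp$. After
whitening, the mean has norm at most $|N|/\sqrt\tau$. The change in
covariance has squared Frobenius norm at most
\[
\frac1{\tau^2}+\frac{2\tr S}{\tau\tau'}\le\frac1{\tau^2}+2\eta_n\to0 .
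\]
By (F3), we may assume that the top block is generated as under
$\Pbar_n$. If $q$ is bounded, we are done.

Suppose that $q\to\infty$. We show that the rotation $O$ hides the
correlation in the bottom block. Condition on a value of $h$ with
$\|Sh\|\le1/2$. Let $m=1/\|\Gamma_1^{-T}a\|\ge\mu_1/2$ and
$w=m\Gamma_1^{-T}a$, so that $w$ is a unit vector with
$\Gamma_1^Tw=ma$. Choose orthonormal bases in which $w$ indexes one row
of the top block and $a$ indexes one covariate. Consider this row and
the $q$ bottom rows. Their entries in the response column and in column
$a$ form the matrix
\begin{align}\label{EqnT}
\mathbf T=\begin{bmatrix}\sqrt{1+\tau}\,\zeta&m+\zeta'\\
e_2&G_2a\end{bmatrix},
\end{align}
where $\zeta$ and $\zeta'$ are independent standard normals, independent
of the bottom rows.

All remaining entries of the block matrix are independent of
$\mathbf T$, and their law does not involve $\rho$. Those in the same
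$q+1$ rows are i.i.d.\ standard normal. Since $O$ is Haar distributed,
we may first apply an independent Haar rotation to these rows. The law
of the data thus depends on that of $\mathbf T$ only through
$\mathbf T^T\mathbf T$. We have $(1+\tau)q/m^2\le4(k/\mu_1^2+\eta_n)$
and $q^2/(\tau m^2)\le4k^3/(\eta_n\mu_1^4)$, and both bounds tend to
zero. Hence the following lemma, proved in Appendix~\ref{AppGram},
completes the proof of (C).

\begin{lemma}\label{LemGram}
Let $\mathbf T$ be as in~\eqref{EqnT}, with $q$ bottom rows that are
i.i.d.\ standard bivariate normal with a fixed correlation
$c\in(-1,1)$. Put $\bar\tau=1+\tau$. Suppose that $q\to\infty$,
$\bar\tau q/m^2\to0$ and $q^2/(\bar\tau m^2)\to0$. Then the law of
$\mathbf T^T\mathbf T$ is within $o(1)$ in TV of its law for $c=0$.
\end{lemma}

Parts (a) and (b) now follow from Lemma~\ref{LemRed}
and~\eqref{EqnShort} by letting $\rho\uparrow1$.

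\subsection{Proof of the lower bound in part (c)}

Now $k$ and $d$ are fixed. Use~\eqref{EqnY} with $h=0$, with $O$ Haar
distributed, and with $x\sim\Nor(0,\tau I)$, where $\tau=\mu_1$. Let
$\Pbar_n$ be the resulting mixture of i.i.d.\ models, conditioned on
$\|e_2\|\le\eta_n$. If $\eta_n\to0$ slowly enough, then
$|C_n|\le2\ell_n(1+o_p(1))$ still holds under $\Pbar_n$.

To define $Q_n$, draw $(x,O,G,e_2)$ as under $\Pbar_n$. Independently,
draw $\omega=(s,\chi)$, where $s$ is a random sign and
$\chi\sim\chi_k$. Set
\[
e_1=s\sqrt{\chi^2-\|e_2\|^2}\;\bar v
\]
when $\chi>\eta_n$. Otherwise set $e=(s\chi\bar v,0)$.

In either case $\|e\|=\chi$, so $Oe\sim\Nor(0,I_k)$. Given $\beta^*$,
the vector $OG\beta^*\sim\Nor(0,\|\beta^*\|^2I)$ is independent of $Oe$.
Thus, given $\beta^*$, the model belongs to $\Pall$, with $O$ as part of
the randomness of the first stage. This proves (A). Since
$\|\beta^*\|=o_p(1)$, Lemma~\ref{LemExp} gives (B) with $s_n=1$ and
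$T=s\chi$. Given $(\omega,e_2)$, the vector $x+e_1$ has law
$\Nor(e_1,\tau I_d)$. By (F3), this is within $o(1)$ of
$\Nor(0,(1+\tau)I_d)$, which proves (C). Lemma~\ref{LemRed}
and~\eqref{EqnShort} complete the proof.

\subsection{Proof of Lemma~\ref{LemGram}}\label{AppGram}

Write the entries of $A=\mathbf T^T\mathbf T$ as
\begin{align*}
A_{11}&=\bar\tau\zeta^2+q+\sqrt q\,E_{11},\qquad
A_{22}=(m+\zeta')^2+q+\sqrt q\,E_{22},\\
A_{12}&=\sqrt{\bar\tau}\,\zeta(m+\zeta')+D,\qquad
D:=cq+\sqrt q\,E_{12}.
\end{align*}
By Stirling's formula for the Wishart density, the density of
$(E_{11},E_{12},E_{22})$ converges locally uniformly to a nondegenerate
Gaussian density. In the limit, $E_{11}\sim\Nor(0,2)$. Consider
\begin{align*}
U_1=\frac{A_{12}}{m\sqrt{\bar\tau}},\qquad
U_2=\frac{A_{22}-m^2-q}{2m},\qquad
U_3=\frac1{\sqrt q}\Big(A_{11}-q-\frac{A_{12}^2}{A_{22}-q}\Big).
\end{align*}
This is a one-to-one function of $A$, defined almost surely, that does
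not depend on $c$. We have
\begin{align*}
U_1-\zeta&=\frac{\zeta\zeta'}m+\frac{D}{m\sqrt{\bar\tau}},\qquad
U_2-\zeta'=\frac{\zeta'^2+\sqrt q\,E_{22}}{2m},\\
U_3-E_{11}&=\frac{\bar\tau\sqrt q\,\zeta^2E_{22}
-2\sqrt{\bar\tau}\,\zeta(m+\zeta')D-D^2}
{\sqrt q\,\big\{(m+\zeta')^2+\sqrt q\,E_{22}\big\}} .
\end{align*}
Multiplying the two hypotheses shows that $q^{3/2}/m^2\to0$. Hence these
three functions of $(\zeta,\zeta',E_{11},E_{12},E_{22})$ tend to zero on
compact sets, together with their first derivatives. The map from these
five variables to $(U_1,U_2,U_3,E_{12},E_{22})$ therefore converges to
the identity in $C^1$ on every ball. By the change of variables formula
and Scheff\'e's lemma, $(U_1,U_2,U_3)$ converges in TV to
$\Nor(0,\diag(1,1,2))$. This limit does not depend on $c$.

\section{Proof of Theorems~\ref{ThmAR} and~\ref{ThmMany}}

\subsection{Proof of Theorem~\ref{ThmAR}}\label{AppAR}

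\paragraph{Proof of part (a):}
Let $\varphi(Y)$ be the probability that $b\in C$ when the other $n-k$
rows of the data are drawn from $P$, independently of $Y$. Let
$\bar\varphi(Y)$ be the average of $\varphi(O_1YO_2)$ over the group, so
that $\Pbar[b\in C]=\E_P\bar\varphi(Y)$.

Fix $w\in\mathcal L_b$ with $w^T\Omega w=1$. We claim that
\begin{align}\label{EqnValid}
\E\bar\varphi(Y')\ge1-\delta\quad\text{for every random matrix $Y'$
with }Y'w\sim\Nor(0,I_k).
\end{align}
For almost every $O_2$, the vector $O_2^{-1}w$ is a multiple of some
$(1,-\beta)$ with $\langle u,\beta\rangle=b$. Append the other rows to
$O_1Y'O_2$. For a suitable $\alpha$, the vector $y-X\beta-W\alpha$ then
has i.i.d.\ centered Gaussian entries. This is a model in $\Pall$ with
$\theta^*=b$, so~\eqref{EqnValid} follows from validity.

Define $\psi(z)=\inf\{\bar\varphi(Y):\|Yw\|^2=z\}$. By invariance, it
does not depend on $w$. Hence $\bar\varphi(Y)\ge\psi(\AR(w))$ for all
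nonzero $w\in\mathcal L_b$. Given $\iota>0$, use (F5) to select matrices
$Y(z)$ that attain the infimum up to $\iota$. Apply~\eqref{EqnValid} to
$Y'=OY(z)$, where $z\sim\chi_k^2$ and $O$ is an independent Haar matrix.
This gives $\E\psi(\chi_k^2)\ge1-\delta-\iota$, and $\iota$ is
arbitrary. Lowering $\psi$ on a null set makes it Borel.

\paragraph{Proof of part (b):}
If $d=1$, then $\AR(w)\sim\chi_k^2(\lambda)$. This law has an increasing
likelihood ratio with respect to $\chi_k^2$, and the Neyman--Pearson
lemma gives the claim.

Let $d\ge2$. In an $\Omega$-orthonormal basis of $\mathcal L_b$, the
restriction $Y_b$ of $Y$ is a $k\times d$ matrix with standard Gaussian
noise. After rotations, its mean is diagonal with decreasing entries,
the last of which is $\sqrt\lambda$. The other $d-1$ entries are at
least $\mu_1$, because $\mathcal L_b$ contains every vector $(0,w')$
with $w'\perp u$. The range of $\AR$ is the interval
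$[l_{\min},l_{\max}]$ between the extreme eigenvalues of $Y_b^TY_b$.
As $\mu_1\to\infty$ with $(k,d,\lambda)$ fixed, $l_{\min}$ tends to the
sum of squares of the last $k-d+1$ entries of the last column. This
proves~\eqref{EqnARlimit}.

For any $\mu_1$, the variable $l_{\min}$ is stochastically at most
$A\sim\chi^2_{k-d+1}(\lambda)$; the case $\lambda=0$ is the bound
of~\cite{GKMC}. To see this, choose a unit vector $w$ in the kernel of
the first $d-1$ rows of $Y_b$. It is independent of the other rows, so
given $w$ we have $\|Y_bw\|^2\sim\chi^2_{k-d+1}(\lambda w_d^2)$.

Put $L=\mu_1^2/4$. By (F1), both $\PP[\chi_k^2>L]$ and $P[l_{\max}<L]$
are at most $\delta_*-\delta$. Define
$\widetilde\psi(z)=\sup_{z\le z'\le L}\psi(z')$ for $z\le L$, and
$\widetilde\psi(z)=0$ otherwise. This function is non-increasing, and
$\E\widetilde\psi(\chi_k^2)\ge\pi:=1-\delta_*$. By part (a),
\[
\Pbar[b\in C]\ge\E\widetilde\psi(l_{\min})-(\delta_*-\delta)
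\ge\E\widetilde\psi(A)-(\delta_*-\delta).
\]

Up to a null set, $\widetilde\psi$ is a mixture of the indicators of
$[0,c_{1-U}]$, for a random level $U\in[0,1]$ with $\E U\ge\pi$. So
$\E\widetilde\psi(A)=\E\Lambda(U)$, where
$\Lambda(s)=\PP[A\le c_{1-s}]$. The derivative $\Lambda'(s)$ is the
likelihood ratio of $A$ to $\chi_k^2$ at $z=c_{1-s}$. By the Poisson
mixture formula, this ratio equals
\begin{align}\label{EqnLR}
e^{-\lambda/2}\sum_{j\ge0}a_j\lambda^jz^{\,j-(d-1)/2},
\end{align}
with constants $a_j>0$ that depend only on $(k,d)$. It is convex in
$\log z$. Therefore the increasing function $\Lambda$ is first concave
and then convex, with $\Lambda(0)=0$. It follows that
$D(s)=s\Lambda'(s)-\Lambda(s)$ is nonpositive on the concave part and
non-decreasing on the convex part.

If $D(\pi)\le0$, then $\Lambda(s)/s$ is non-increasing on $(0,\pi]$.
Hence $\Lambda(s)\ge s\Lambda(\pi)$ for all $s\in[0,1]$, and
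$\E\Lambda(U)\ge\pi\Lambda(\pi)$.

If $D(\pi)>0$, then $\pi$ lies in the convex part, and the tangent at
$\pi$ is negative at $0$. The tangent thus lies below $\Lambda$
everywhere, and $\E\Lambda(U)\ge\Lambda(\pi)$.

This proves~\eqref{EqnAR}. Every term of~\eqref{EqnLR} with $j>(d-1)/2$
contributes positively to $D(\pi)$. These terms dominate the finitely
many others as $\lambda\to\infty$, which proves the last assertion.

\subsection{Proof of Theorem~\ref{ThmMany}}\label{AppMany}

Scale $X$ so that $\Sigma=1$, and let
$\xi_b=(\widehat\gamma-b\Gh)/\sigma_b$. Under $\Pbar$, the $k$ rows of
$[\xi_b,\Gh]$ are i.i.d.\ centered Gaussian with covariance $\Omega_1$,
where
\begin{align*}
\Omega_1=\begin{bmatrix}1+F\Delta^2&\rho_b+F\Delta\\
\rho_b+F\Delta&1+F\end{bmatrix}.
\end{align*}
Put $c=(\rho_b+F\Delta)/(1+F\Delta^2)$ and $F'=F(1-c^2\Delta^2)$. The
hypotheses give $|c|\le1$ and $F'\ge0$.

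Define a mixture $Q$ of models with coefficient $b$ and noise level
$\sigma_b$ as follows. Draw $\Gamma\sim\Nor(0,F'I_k)$. Give the
structural and first-stage errors correlation $c$ in each of these $k$
rows. Keep the law of the other $n-k$ rows as under $\Pbar$. Given
$\Gamma$, each of $\eps$ and $V$ has i.i.d.\ entries, and the two are
jointly Gaussian. So the model lies in $\Plin$, and
$Q[b\in C]\ge1-\delta$.

Under $Q$, each row of $[\xi_b,\Gh]$ has variances $1$ and $1+F'$ and
covariance $c$. Under both $Q$ and $\Pbar$, the conditional law of $\Gh$
given $\xi_b$ is therefore $\Nor(c\,\xi_b,(1+F'-c^2)I_k)$. The
likelihood ratio of $\Pbar$ to $Q$ is thus a non-decreasing function of
$\|\xi_b\|^2$. By the Neyman--Pearson lemma,
$\Pbar[b\in C]\ge\Pbar[\|\xi_b\|^2\le c_\delta]$, as claimed.

\section{Some auxiliary results}\label{AppAux}

\begin{itemize}
\item[(F1)] Let $G$ be a standard Gaussian $m\times l$ matrix with
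$m\ge l$. Its largest singular value exceeds $\sqrt m+\sqrt l+t$ with
probability at most $e^{-t^2/2}$. Its smallest is below
$\sqrt m-\sqrt l-t$ with probability at most $e^{-t^2/2}$~\cite{DS}.
Also $\PP[\chi_k>\sqrt k+t]\le e^{-t^2/2}$.
\item[(F2)] If $\zeta$ has independent centered entries with bounded
sub-Gaussian norm, then~\cite{RV}
\[
\PP\big[|\zeta^TA\zeta-\E\zeta^TA\zeta|>t\big]\le
2\exp\big(-c\min\{t^2/\|A\|_F^2,\;t/\|A\|\}\big),
\]
where $c>0$ depends only on that bound.
\item[(F3)] The TV distance between $\Nor(m,\Sigma_1)$ and
$\Nor(0,\Sigma_0)$ tends to zero, uniformly in the dimension, as
$\|\Sigma_0^{-1/2}m\|$ and
$\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_F$ tend to zero. This
follows from Pinsker's inequality.
\item[(F4)] For standard Gaussian vectors $\zeta$ and $\zeta'$ with any
coupling, $\E|\zeta^TA\zeta'|\le\|A\|_\nuc$. This follows from the
singular value decomposition and the Cauchy--Schwarz inequality.
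\item[(F5)] The infimum of a bounded Borel function over the sections of
a Borel set is universally measurable. For each $\iota>0$, it is
attained up to $\iota$ by a universally measurable
selection~\cite[Propositions 7.47 and 7.50]{BS}.
\end{itemize}

\end{document}
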